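# A Gumbel Law for Roy's Greatest Root over All Linear Combinations of the Faces of an Array

Claude

*Autonomous unpublished manuscript*

**Abstract.** When each observation is a $p\times m$ matrix, the union-intersection principle calls for maximizing Roy's greatest root over all linear combinations of the $m$ faces of the data array. For Gaussian data with an unknown separable covariance, this maximum is pivotal under the null hypothesis. We find its limiting distribution when both degrees of freedom are of order $p$, the error degrees of freedom exceed $p$ by a fixed factor, and $\log p\ll m\ll p$. The limit is Gumbel, and the norming constants are obtained from one scalar equation. To first order, the statistic behaves like the maximum of $(p/m)^{m/6}$ independent Tracy–Widom variables. The result gives tests and simultaneous confidence intervals of asymptotically exact level.

AMS 2020 subject classifications: 60G70, 60B20, 62E20, 62H15.

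Key words and phrases: array data, greatest root statistic, Gumbel distribution, Kac–Rice formula, MANOVA, union-intersection test.

## 1. Introduction

Let $A\sim W_p(\Sigma,n_1)$ and $B\sim W_p(\Sigma,n_2)$ be independent error and hypothesis matrices. The union-intersection method of Roy (1953) tests every linear combination $u$ of the $p$ responses and keeps the most significant one. This gives the greatest root $\theta=\max_u u^TBu/u^T(A+B)u$. Put $n=n_1+n_2$ and

$$
\sin^2\gamma_1=\frac pn,\qquad \sin^2\gamma_2=\frac{n_2}n,\qquad \vartheta_0=\gamma_1+\gamma_2,
$$

$$
\mu_p=2\log\tan\vartheta_0,\qquad \sigma_p^3=\frac{16}{n^2\sin^22\vartheta_0\,\sin2\gamma_1\sin2\gamma_2}.
$$

Johnstone (2008) proved that $(\operatorname{logit}\theta-\mu_p)/\sigma_p$ has a Tracy–Widom limit when the dimensions grow proportionally. Han, Pan and Zhang (2016) removed his parity and normality assumptions.

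Chételat, Narayanan and Wells (2015) applied the union-intersection method a second time, to $m$ independent batches. They proved a Gumbel limit for the largest of the $m$ roots when $m=O(p^{2/3})$, and suggested viewing the batches as the faces of a data array. For arrays, however, the faces are usually correlated, and an effect may be spread over many of them. The method then asks for all linear combinations of the faces.

We therefore consider the following problem. Let $A\sim W_{pm}(\Sigma\otimes\Omega,n_1)$ and $B\sim W_{pm}(\Sigma\otimes\Omega,n_2)$ be independent, where $\Sigma$ and $\Omega$ are unknown positive definite matrices of orders $p$ and $m$. Define

$$
\Theta=\max_{u\ne0,\ v\ne0}\frac{(u\otimes v)^TB\,(u\otimes v)}{(u\otimes v)^T(A+B)(u\otimes v)} .\tag{1.1}
$$

The law of $\Theta$ does not depend on $\Sigma$ or $\Omega$. Restricting $v$ to the coordinate vectors gives the maximum over batches. At the other extreme, the ordinary greatest root of the vectorized data is degenerate, since $n_1\ll pm$. The statistic $\Theta$ is the supremum of a continuum of dependent greatest roots. We show that it has a G umbel limit under condition (3.1) below.

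The closest earlier results are of two kinds. In fixed dimension, Kuriki and Takemura (2001) approximated tail probabilities of maxima of Gaussian multilinear forms, and Taylor and Worsley (2008) did so for random fields of greatest roots. In growing dimension, Subag and Zeitouni (2017) proved a Gumbel law for the maximum of a symmetric Gaussian form. They built on the critical point counts of Auffinger, Ben Arous and Černý (2013) and Subag (2017). Azaïs, Dalmao and De Castro (2026) give nonasymptotic tail bounds for the same field. For forms on products of spheres, see the first order results of Kivimae (2023) and Dartois and McKenna (2024, 2026). Bao and Cipolloni (2025) found the first two terms of the numerical radius of a random matrix, which is a maximum of largest eigenvalues over a circle. We know of no earlier limit law for (1.1).

Like Subag and Zeitouni, we compute two moments of the number of high local maxima and then use a perturbation argument. There are two new difficulties. First, the field is Studentized and not Gaussian, so a pair of critical points has four overlaps, two of them random. Lemma 6 controls these by a projection inequality. Second, when $m\ll p$ the maximum lies just outside the Tracy–Widom window, and the Hessian there is asymptotically singular. Lemmas 3 and 4 provide estimates at that scale.

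## 2. The Greatest Root Field

We may take $\Sigma\otimes\Omega=I$. Let $Y$ be a standard Gaussian array in $\mathbb R^n\otimes\mathbb R^p\otimes\mathbb R^m$. For unit vectors $x=(x_1,x_2)$, identified up to sign, write its contraction as

$$
Y(x)=(Y_H(x),Y_E(x))=R(\sin\vartheta\,e_H+\cos\vartheta\,e_E)\in\mathbb R^{n_2}\oplus\mathbb R^{n_1},
$$

where $e_H,e_E$ are unit vectors. Then $\Theta=\max_x\sin^2\vartheta(x)$. Let $\|Y\|=\max_x|Y(x)|$.

Unless stated otherwise, $b$ ranges over $\{H,E\}$, $i$ over $\{1,2\}$, and $j$ over all four symbols. Set

$$
N_H=n_2-1,\quad N_E=n_1-1,\quad N_1=p-1,\quad N_2=m-1,\quad D=N_1+N_2,
$$

$$
\eta=\cos\vartheta\,e_H-\sin\vartheta\,e_E,\quad a_H=R\tan\vartheta,\quad a_E=-R\cot\vartheta,\quad \nu_H=\cos^2\vartheta,\quad\nu_E=\sin^2\vartheta .
$$

Thus $Y_b(x)=a_b\eta_b$, $\sum\nu_b=1$, $\sum\nu_ba_b=0$ and $\sum\nu_ba_b^2=R^2$.

Since $R\nabla\vartheta=\eta\cdot\nabla Y$, the point $x$ is critical if and only if

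$$
\eta\cdot Y(\cdot,x_2)=0,\qquad \eta\cdot Y(x_1,\cdot)=0. \tag{2.1}
$$

A second differentiation shows that at such a point

$$
-R\nabla^2\vartheta=H:=-Z^Ta^{-1}Z-W .
$$

Here $a=\operatorname{diag}(a_HI_{N_H},a_EI_{N_E})$, and $Z$ consists of the components of $\nabla Y$ orthogonal to $e_H$ and $e_E$. The symmetric matrix $W$ has zero diagonal blocks of orders $N_1,N_2$, and its off-diagonal block is the restriction of $\eta\cdot Y$ to $x_1^\perp\times x_2^\perp$. We also use

$$
\mathcal H=\begin{pmatrix}a&Z\\Z^T&-W\end{pmatrix},\qquad \det\mathcal H=\det a\,\det H .
$$

This matrix has $N_j$ indices of type $j$.

The Kac–Rice formula (Azaïs and Wschebor, 2009, Theorems 6.2 and 6.4, Proposition 6.5) applies to a smooth Gaussian map $F$ between spaces of equal dimension, with each $F(t)$ nondegenerate. Its zeros are almost surely nondegenerate, and for nonnegative weights $\Xi$,

$$
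\mathbb E\sum_{F(t)=0}\Xi(t)=\int p_{F(t)}(0)\,\mathbb E\big[|\det F'(t)|\,\Xi(t)\mid F(t)=0\big]\,dt .
$$

Apply it to $(x,\mathbf y)\mapsto(Y(x)-\mathbf y,\ \eta(\mathbf y)\cdot\nabla Y(x))$. For rotation invariant weights we get

$$
\mathbb E\sum_{x\text{ local maximum}}\Xi(Y,x)=\iint f(\vartheta,R)\,\mathbb E\big[\det\nolimits_+H\;\Xi(Y_{\vartheta,R},x)\big]\,d\vartheta\,dR, \tag{2.2}
$$

where $\det_+H=\det H\,\mathbf 1\{H\succ0\}$. Stirling's formula for the volumes of the four spheres gives

$$
f(\vartheta,R)=(1+o(1))\frac R{2\pi}\prod_j\Big(\frac e{N_j}\Big)^{N_j/2}(R\sin\vartheta)^{N_H}(R\cos\vartheta)^{N_E}e^{-R^2/2}. \tag{2.3}
$$

On the right of (2.2), the vectors $x,e_H,e_E$ are fixed and

$$
Y_{\vartheta,R}=(\sin\vartheta\,e_H+\cos\vartheta\,e_E)\otimes(R\,x_1\otimes x_2+\xi_1\otimes x_2+x_1\otimes\xi_2)+Y^\circ. \tag{2.4}
$$

The $\xi_i$ are standard Gaussian in $x_i^\perp$, and $Y^\circ$ is an independent standard Gaussian vector in a subspace that does not depend on $(\vartheta,R)$. For each $(\vartheta,R)$, the free entries of $Z$ and $W$ are independent standard Gaussians.

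We use three standard inequalities.

* For a standard Gaussian vector $\xi$, we have $|\xi^TT\xi-\operatorname{tr}T|\le C(\|T\|_{HS}\sqrt s+\|T\|s)$ with probability at least $1-2e^{-s}$ (Hanson and Wright, 1971).
* If standard Gaussian vectors $X,X'$ have independent coordinate pairs with correlations in $[-\frac12,\frac12]$, then $\mathbb E|F(X)F'(X')|\le\|F\|_{3/2}\|F'\|_{3/2}$ (Nelson, 1973).
* If centered Gaussian processes $X_{s,t},X'_{s,t}$ have equal increment variances for equal $s$, and those of $X$ are no larger otherwise, then $\mathbb E\max_s\min_tX\le\mathbb E\max_s\min_tX'$ (Gordon, 1985).

## 3. Main Result

We let $p\to\infty$ and assume that, for a fixed $c_0>0$,

$$
(1+c_0)p\le n_1\le p/c_0,\qquad c_0p\le n_2\le p/c_0,\qquad m/\log p\to\infty,\qquad m/p\to0. \tag{3.1}
$$

For $v>0$ let $g_i(v)$ be the positive root of $g(g+v)=N_i$, and put $\Gamma=g_1+g_2$. Given $w>0$, set $G=\Gamma(w)$ and $R_*=\{N_H+N_E-G(G+w)\}^{1/2}$. Let $\vartheta_*$ be the largest solution in $(0,\pi/2)$ of

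$$
(R_*\sin\vartheta-G\cos\vartheta)\,(R_*\sin\vartheta-(G+w)\cos\vartheta)=N_H. \tag{3.2}
$$

Finally, fix $w$ as the smallest positive solution of

$$
\sum_iN_i\log\Big(1+\frac w{g_i(w)}\Big)+N_H\log\frac{R_*\tan\vartheta_*-G}{R_*\tan\vartheta_*-G-w}-N_E\log\frac{R_*\cot\vartheta_*+G+w}{R_*\cot\vartheta_*+G}=0. \tag{3.3}
$$

**Theorem 1.** *Under (3.1), these constants exist for all large $p$, and*

$$
wR_*\big(\arcsin\sqrt\Theta-\vartheta_*\big)+\tfrac12\log\big(8\pi m\log(p/m)\big)\ \xrightarrow{\ \mathcal D\ }\ \mathrm{Gumbel}(0,1).
$$

**Corollary 1.** *Under (3.1),*

$$
\frac{\operatorname{logit}\Theta-\mu_p}{\sigma_p}=(1+o_P(1))\Big(\frac m4\log\frac pm\Big)^{2/3}.
$$

The maximum of $M$ independent Tracy–Widom variables is asymptotic to $(\frac32\log M)^{2/3}$. Corollary 1 therefore corresponds to $\log M\sim\frac m6\log(p/m)$.

The proof uses seven lemmas. Lemmas 1 and 2 are deterministic preliminaries. Lemmas 3–5 count high local maxima, and Lemmas 6 and 7 count pairs of them. Define

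$$
\Lambda(t)=-\sum_bN_b\log(1-t/a_b),\qquad \kappa(t)=\frac1t+\sum_b\frac{\nu_b}{a_b-t}.
$$

With $\kappa$ evaluated at the parameters $(\vartheta_*,R_*)$, put

$$
\varepsilon=w\kappa(G),\qquad K=\varepsilon w^2,\qquad \bar G=G+w/2 .
$$

**Lemma 1.** *The solution $w$ exists. The quantities $R_*$, $G$, $a_H-G-w$ and $|a_E|$ are of order $\sqrt p$, and $\vartheta_*=\vartheta_0+o(1)$ stays away from $0$ and $\pi/2$. Moreover*

$$
\varepsilon\asymp w/\sqrt p\to0,\qquad K\sim6m\log(1/\varepsilon)\sim2m\log(p/m),\qquad g_2(w)=o(w\varepsilon).
$$

*In particular, $K\gg\log p$, $K\varepsilon=o(m)$ and $\varepsilon\gg p^{-1/3}$.*

*Proof.* Consider $0<w\le\delta\sqrt p$, where $\delta$ is small and fixed. Then $G\asymp\sqrt p$ and $G(G+w)=D+2g_1g_2\sim p$. So (3.2) has a solution with $a_H>G+w$. Together with the definition of $R_*$, it gives

$$
N_b=\nu_b(a_b-G)(a_b-G-w),\qquad b=H,E. \tag{3.4}
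$$

These identities and (3.1) bound $\sin\vartheta_*$ and $\cos\vartheta_*$ from below and give the stated orders. Also $\kappa(G)\asymp p^{-1/2}$, because $\nu_E/(G-a_E)<1/G$.

Expanding (3.4) about $t$ gives

$$
t\Lambda'(t)+G(G+w)=(t-G)(t-G-w)\,t\kappa(t). \tag{3.5}
$$

Let $h(g)=g(g+w)\log(1+w/g)$. Integrating (3.5), the left side of (3.3) equals

$$
h(g_1)+h(g_2)-h(G)-\tfrac K6(1+O(\varepsilon))=h(g_2)-wg_2(1+O(\varepsilon^2))-\tfrac K6(1+O(\varepsilon)).
$$

This is positive while $X=w^2/m$ is bounded. For large $X$ it equals $m(\log X+O(1))-\frac K6(1+O(\varepsilon))$, which is negative at $w=\delta\sqrt p$. At the first zero, therefore, $X\to\infty$ and $\varepsilon X\sim6\log X$. Since $\varepsilon\asymp(Xm/p)^{1/2}$, we obtain $\log(1/\varepsilon)\sim\log X\sim\frac13\log(p/m)$. Also $g_2\le w/X=o(w\varepsilon)$.

Finally, with $\tilde n=N_H+N_E+w^2/4$, equation (3.2) reads

$$
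\vartheta_*=\arcsin\sqrt{\bar G^2/\tilde n}+\arcsin\sqrt{(N_H+\tfrac14w^2\cos^2\vartheta_*)/\tilde n}. \tag{3.6}
$$

Hence $\vartheta_*=\vartheta_0+o(1)$. ∎

Fix a large constant $C_1$, and let $\vartheta_1=(\vartheta_*+\pi/2)/2$. Call $(\vartheta,R)$ *admissible* if

$$
|R-R_*|\le C_1\sqrt K,\qquad wR_*(\vartheta-\vartheta_*)\ge-C_1\log p,\qquad\vartheta\le\vartheta_1 .
$$

Call it *central* if also $wR_*(\vartheta-\vartheta_*)\le C_1\log p$. In Lemmas 2–4 we allow $N_H,N_E,N_1$ to be lowered by bounded amounts and $N_2$ to be lowered arbitrarily, while $w,G,\varepsilon,K$ keep their values. All estimates are uniform in these choices.

With $g_i$ and $\Gamma$ evaluated at $v$, define

$$
U(v)=\Lambda'(\Gamma)+\Gamma+v,\qquad T_v(z)=\sum_iN_i\log(v+g_i)+z\Gamma-\Lambda(\Gamma)-D-g_1g_2 .
$$

Differentiation gives

$$
g_i'=-\frac{g_i}{v+2g_i},\qquad U'=1+(1+\Lambda''(\Gamma))\Gamma',\qquad\partial_vT_v(z)=\Gamma'(v)\,(z-U(v)). \tag{3.7}
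$$

**Lemma 2.** *For admissible parameters, $U$ has a unique zero $v_0>w/2$. It satisfies $v_0\ge w-o(w)$ and $U'(v_0)\ge c\varepsilon$. For central parameters, $v_0\sim w$, $U'(v_0)\sim\varepsilon/2$, and $U'\ge c\varepsilon$ on $[w/2,\infty)$.*

*Proof.* Let $q(t)=t\Lambda'(t)+N_1$. Then $q''=2\sum N_ba_b/(a_b-t)^3\asymp1$ on $[0,\Gamma(w/2)]$. For $v\ge w/2$, Lemma 1 and (3.7) give

$$
\Gamma U=q(\Gamma)+o(w^2),\qquad U'=\frac{v+g_1}{v+2g_1}\cdot\frac{q(\Gamma)-\Gamma q'(\Gamma)}{N_1}+o(\varepsilon). \tag{3.8}
$$

Changing $R$ rescales the argument of $q$ by $1+o(\varepsilon)$. A central change of $\vartheta$ alters $q$ by $O(\varepsilon^{-1}\log p)=o(w^2)$. Thus (3.5) yields, for central parameters and bounded complex $\zeta$,

$$
q(\bar G+w\zeta)=w\varepsilon G\,\big(\zeta^2-\tfrac14+o(1)\big). \tag{3.9}
$$

For $v\asymp w$ we have $\Gamma(v)=\bar G-v/2+o(w)$. Also $q(t)-tq'(t)$ decreases in $t$. The claims for central parameters now follow from (3.8) and (3.9).

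Increasing $\vartheta$ decreases $q$ pointwise. So for admissible parameters $q(\Gamma(w/2))\le-cw^2$, while $U(v)\to\infty$. At any zero of $U$ we have $q(\Gamma)=o(w^2)$, which forces $v\ge w-o(w)$ and $\Gamma\asymp\sqrt p$. Uniform convexity then gives $q'(\Gamma)\le-cw$. By (3.8), $U'\ge c\varepsilon$ at every zero, so there is only one. ∎

Write $\Phi=T_{v_0}(0)$. Let $H^\rho$ be a copy of $H$ whose underlying Gaussian entries have correlation $\rho$ with those of $H$. The representation in the next proof is a version of the matching identity of Godsil and Gutman (1981) and the duality of Brézin and Hikami (2001).

**Lemma 3.** *(a) For admissible parameters, if $v\ge w/2$, $U'(v)\ge c\varepsilon$ and $z=U(v)$, then $\mathbb E\det(H+z)^2\le p^Ce^{2T_v(z)}$.*

*(b) For central parameters, $(\mathbb E\det H)^2\sim e^{2\Phi}/\varepsilon$ and $\mathbb E[\det H\det H^{\rho}]\le Ce^{2\Phi}/\varepsilon$ at $\rho=1/2$.*

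*Proof.* Merge types $H$ and $E$ into a class $0$, so that the random entries of $\mathcal H$ join distinct classes among $0,1,2$. Add $z$ to the last $D$ diagonal entries, and denote the diagonal entries by $d_j$.

Let $X^1,\dots,X^6$ be independent centered Gaussian vectors in $\mathbb C^3$ with $\mathbb EX_kX_l=-\mathbf 1\{k\neq l\}$. Write $X_j$ for the coordinate belonging to the class of $j$. Then

$$
\mathbb E[\det\mathcal H\det\mathcal H^\rho]=\mathbb E\prod_j\Big\{(d_j+X_j^1)(d_j+X_j^2)-\frac\rho2\sum_{k=3}^6(X^k_j)^2\Big\}^{N_j}.
$$

To see this, expand both determinants over permutations and apply Wick's formula to both sides. Each side becomes a sum over families of disjoint cycles, together with two matchings of the remaining indices. A cycle of length $l\ge3$ has weight $4\rho^l$, and one of length two has weight $2\rho^2$. In each matching, a pair has weight $-1$ and an unmatched index has weight $d_j$.

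Put $\beta_b=1/(a_b-\Gamma)$, $\beta_i=1/(v+g_i)$ and $\mathbf t=(\Lambda'(\Gamma),g_1,g_2)$. Each coordinate of $\mathbf t$ is the sum of $N_j\beta_j$ over its class. A Gaussian shift of $X_k^1$ and $X_k^2$ by $-\sum_{l\ne k}t_l$ shows that $e^{-2T_v(z)}\mathbb E[\det(H+z)\det(H^\rho+z)]$ equals

$$
\mathbb E\ e^{-\mathbf t\cdot(X^1+X^2)}\prod_j\Big\{(1+\beta_jX_j^1)(1+\beta_jX_j^2)-\frac\rho2\beta_j^2\sum_{k=3}^6(X_j^k)^2\Big\}^{N_j}. \tag{3.10}
$$

Let $\omega_k^2$ be the sum of $N_j\beta_j^2$ over class $k$, and let $M_{kl}=\omega_k\omega_l\mathbf 1\{k\ne l\}$. An empty class is omitted. By (3.7),

$$
\det(I-M)=(1+\omega_1^2)(1+\omega_2^2)\,U'(v).
$$

Since $I-M=\operatorname{diag}(1+\omega_k^2)-\omega\omega^T$ and $M$ has nonnegative entries, it follows that $1-\|M\|\ge c\varepsilon$.

Realize $(\omega_lX_l^k)_l$ as $(-M)^{1/2}\xi^k$, where $\xi=(\xi^1,\dots,\xi^6)$ is real standard Gaussian. Each brace in (3.10) has modulus at most

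$$
1+\beta_j\operatorname{Re}(X_j^1+X_j^2)+\tfrac12\beta_j^2\sum_{k=1}^6|X_j^k|^2 .
$$

The integrand is therefore bounded by $\exp(\|M\||\xi|^2/2)$. This proves (a).

For (b), take $v=v_0$. Then $\omega_0,\omega_1\to1$, $\omega_2\to0$ and $\det(I-M)\sim\varepsilon$. Two eigenvalues of $M$ tend to $\pm1$, and their eigenvectors have last coordinate $O(\omega_2)$. The third eigenvalue is $O(\omega_2^2)$. Hence $|X^k|\le C|\xi|$. Also $|\beta_j|\le C/w$ and $\sum N_j|\beta_j|^3\le C\varepsilon/w$.

On $|\xi|\le\delta w$, the integrand in (3.10) is thus

$$
\exp\Big\{\frac12\sum_{k\le2}\xi^{kT}M\xi^k+\frac\rho2\sum_{k\ge3}\xi^{kT}M\xi^k+O(\varepsilon|\xi|^3/w)\Big\}.
$$

The complement contributes at most $p^Ce^{-cK}$, by the bound used for (a). Under the Gaussian measure tilted by the quadratic terms, $|\xi|=O_P(\varepsilon^{-1/2})$, so the cubic error is $O_P(K^{-1/2})$. It is also dominated by $C\delta\varepsilon|\xi|^2$. For small $\delta$, (3.10) is therefore asymptotic to $\varepsilon^{-1}\det(I-\rho M)^{-2}$. Take $\rho=0$ and $\rho=1/2$. ∎

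Let $\tau_j$ be the trace of the diagonal block of type $j$ in $\mathcal H^{-1}$. The next proof averages a spherical integral over the matrix, an idea used by Guionnet and Husson (2020).

**Lemma 4.** *For central parameters and any fixed $k$, the following hold with probability $1-O(p^{-k})$:*

$$
H\succeq cw\varepsilon,\qquad\|\mathcal H^{-1}\|\le\frac C{w\varepsilon},\qquad\|\mathcal H^{-1}\|_{HS}^2\le\frac C\varepsilon,
$$

$$
\tau_1=G+o(w),\qquad\tau_2=o(w),\qquad\tau_b=\frac{N_b}{a_b-G}+o(w),\qquad \tau_H+\tau_E=-G-w+o(w).
$$

*Consequently $\mu(\vartheta,R):=\mathbb E\det_+H\sim\mathbb E\det H\sim e^\Phi/\sqrt\varepsilon$.*

*Proof.* If $\phi$ is a centered Gaussian vector with $\mathbb E|\phi|^2=t\ge1$, then

$$
\mathbb P(t-p^{-1}\le|\phi|^2\le t)\ge c/(pt). \tag{3.11}
$$

Indeed, $F(s)=\mathbb P(|\phi|\le s)$ is log-concave (Prékopa, 1973). The bounded kurtosis of $|\phi|^2$ keeps $F(\sqrt t)$ away from $0$ and $1$, and $F(C\sqrt t)\ge1-C^{-2}$. So $(\log F)'\ge c/\sqrt t$ to the left of $\sqrt t$, which gives (3.11).

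For a fixed $\phi=(\phi_1,\phi_2)\in\mathbb R^D$, with $t_i=|\phi_i|^2$ and $t=t_1+t_2<a_H$,

$$
\mathbb E\,e^{-\phi^TH\phi/2}=e^{(\Lambda(t)+t_1t_2)/2}.
$$

Use the inequality $t_1t_2\le\frac12t^2+vt+\frac12\sum g_i^2-\sum(v+g_i)t_i$ and integrate. For $1\le\Gamma(v)\le\Gamma(w/2)$ this gives

$$
\mathbb E\int_{||\phi|^2-\Gamma(v)|\le2/p}e^{-\phi^TH\phi/2}\frac{d\phi}{(2\pi)^{D/2}}\le Ce^{-T_v(0)/2}. \tag{3.12}
$$

Apply Markov's inequality to (3.12) on a $1/p$-grid of values of $\Gamma(v)$. Apply it also to Lemma 3(a) on a $1/p$-grid of $z\in[U(w/2),p]$. Outside an event of probability $O(p^{-k})$, all these bounds hold without expectations, up to a factor $p^C$, and $\|Z\|+\|W\|\le C\sqrt p$.

Suppose that $z=U(v')\in[U(w/2),p]$, that $H+z\succ0$, and that $t=\operatorname{tr}(H+z)^{-1}\in[1,\Gamma(w/2)]$. Choose a grid value $\Gamma(v)$ within $1/p$ of $t$. Apply (3.11) with covariance $(H+z)^{-1}$, and use the monotonicity of the determinant in $z$. We obtain

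$$
T_v(z)-C\log p\le\log\det(H+z)\le T_{v'}(z)+C\log p .
$$

If $v$ or $v'$ is at most $2w$, then (3.7) and Lemma 2 give $T_v(z)-T_{v'}(z)\ge c\varepsilon\min(|v-v'|,w)^2$. Since $K\gg\log p$, it follows that $v-v'=o(w)$.

First use this at the $z$ for which $H+z\succ0$ and $t=\Gamma(w/2)$. It shows that this $z$ is less than $U(0.6w)\le-cw\varepsilon$. Hence $H\succeq cw\varepsilon$.

We may now use it at $z=0$ and at $z=U(0.6w)$. This gives $\operatorname{tr}H^{-1}=G+o(w)$. The difference quotient between these two values of $z$ gives $\operatorname{tr}H^{-2}\le C/\varepsilon$. Block inversion transfers the two norm bounds to $\mathcal H^{-1}$.

By the Hanson–Wright inequality, quadratic forms of $\mathcal H^{-1}$ in independent standard Gaussian vectors now deviate from their means by

$$
O\big(\sqrt{\varepsilon^{-1}\log p}+(w\varepsilon)^{-1}\log p\big)=o(w). \tag{3.13}
$$

Everything so far also applies after deleting an index. By the Schur complement formula, each diagonal entry of $\mathcal H^{-1}$ of type $b$ is $1/(a_b-G+o(w))$. This gives $\tau_b$, and (3.5) gives $\tau_H+\tau_E$.

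In the same way, the reciprocal of a diagonal entry of type 2 is $w+\tilde\tau_2+o(w)$, where $\tilde\tau_2\ge0$ refers to the minor. Thus $0\le\tau_2\le2m/w=o(w)$, and the formula for $\tau_1$ follows.

The last assertion follows from Lemma 3 and the Cauchy–Schwarz inequality. ∎

Define the *level* of a local maximum by

$$
y=wR_*(\vartheta-\vartheta_*)+\tfrac12\log(4\pi K).
$$

Call the maximum *regular* if $y\le\log p$, $|R-R_*|\le\sqrt{\log p}$, $H\succeq cw\varepsilon$ and $\|Y\|\le C\sqrt p$, where $C$ is large and fixed. Let $\mathcal N(I)$ count the regular maxima with level in $I$, and put $\lambda(I)=\int_Ie^{-y}dy$.

**Lemma 5.** *For every fixed interval $I$ bounded below, $\mathbb E\mathcal N(I)\to\lambda(I)$. With probability tending to one, every local maximum with level in $I$ is regular. For bounded $y$ and $R-R_*$,*

$$
f(\vartheta,R)\,\mu(\vartheta,R)\sim\pi^{-1/2}wR_*\,e^{-y-(R-R_*)^2}. \tag{3.14}
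$$

*Proof.* Let

$$
S(\vartheta,R)=\sum_j\frac{N_j}2\log\frac e{N_j}+N_H\log(R\sin\vartheta)+N_E\log(R\cos\vartheta)-\frac{R^2}2+\Phi .
$$

At $(\vartheta_*,R_*)$ we have $v_0=w$. Substituting (3.4) shows that $2S(\vartheta_*,R_*)$ is the left side of (3.3), which is zero. Since $T_v(0)$ is stationary at $v_0$, differentiation gives

$$
R\,\partial_RS=N_H+N_E-R^2-D-2g_1g_2,\qquad\partial_\vartheta S=-Rv_0+\Gamma\,\partial_RS, \tag{3.15}
$$

with $g_i$ and $\Gamma$ evaluated at $v_0$.

Put $s=wR_*(\vartheta-\vartheta_*)$. For central parameters, $\partial_\vartheta U=O(\sqrt p)$ and $\partial_RU=-q'(\Gamma)/R=O(\varepsilon)$. Hence $|v_0-w|\le C(|R-R_*|+w|s|/K)$. Using $g_2=o(w\varepsilon)$ in (3.15), we get

$$
S=-s+O(s^2/K)-(1+o(1))(R-R_*)^2+o(1).
$$

With (2.3) and Lemma 4, this proves (3.14) and gives an integrable bound throughout the central region.

Under (2.4), the conditions on $H$ and $\|Y\|$ fail with probability $O(p^{-k})$ for every $k$. For $\|Y\|$ this follows from a net argument and Gaussian tails. By Lemma 3(a), imposing these conditions changes (2.2) negligibly. It remains to exclude noncentral parameters.

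In the admissible region, (3.15) gives $\partial_RS=O(\sqrt K)=o(w)$ and $\partial_\vartheta S\le-wR_*/2$. Also $f\mu\le p^Ce^S$ by Lemma 3(a). So its noncentral part contributes $o(1)$ when $C_1$ is large.

Next let $|R-R_*|>C_1\sqrt K$. Let $H_{11},H_{22}$ be the diagonal blocks of $H$. They are independent, $RH_{ii}$ does not depend on $R$, and $\det_+H\le\det_+H_{11}\det_+H_{22}$. Bound the first factor by Lemma 3(a) with $N_2=0$, noting that $\partial\Phi/\partial N_2=\log(v_0+g_2)\ge\log(w/2)$. Bound the second by the product of its diagonal entries. This gives

$$
\mu(\vartheta,R)\le p^C(C/\varepsilon)^m(R_*/R)^De^{\Phi(\vartheta,R_*)} .
$$

Hence $f\mu\le\exp\{CK-(R-R_*)^2/3\}$, with $C$ independent of $C_1$. This region is negligible too.

Finally, compare $u\cdot Y(x_1,x_2)$ with a sum of independent linear Gaussian forms in $u,x_1,x_2$. Gordon's inequality gives

$$
\mathbb E\max_x\{\cos\vartheta_1|Y_H(x)|-\sin\vartheta_1|Y_E(x)|\}\le\cos\vartheta_1\sqrt{n_2}-\sin\vartheta_1\sqrt{n_1-1}+\sqrt p+\sqrt m\le-c\sqrt p .
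$$

By Gaussian concentration, $\max_x\vartheta(x)<\vartheta_1$ with probability tending to one. ∎

We turn to two critical points $x,x'$, marking the quantities at $x'$ by primes. Put

$$
r_i=x_i\cdot x_i',\qquad r_b=e_b\cdot e_b',\qquad r_0=\eta\cdot\eta',\qquad s_j=\sqrt{1-r_j^2},\qquad|r|=\max_j|r_j|,
$$

$$
L_1=\log\frac{1-r_0^2r_2^2}{s_1^2},\qquad L_2=\log\frac{1-r_0^2r_1^2}{s_2^2},\qquad L_b=\log\frac{1-r_1^2r_2^2}{s_b^2}.
$$

Let $Q$ be the least squared Frobenius norm of an array that takes the given values at $x,x'$ and satisfies (2.1) at both. The pair density will be governed by

$$
\mathcal E=\sum_jN_jL_j+Q-R^2-R'^2 .
$$

**Lemma 6.** *Fix $\delta>0$. Suppose that both points have central parameters, with $|R-R_*|,|R'-R_*|\le\sqrt{\log p}$. If all $s_j>0$ and $|r|\ge\delta$, then for large $p$*

$$
\mathcal E\ge c_\delta\,m\Big(1+\sum_j|L_j|\Big).
$$

*Proof. Step 1: relations among the overlaps.* Clearly $L_1+L_2\ge0$. Put $\chi=\eta\cdot Y(x')/R'$. Then $r_0^2+\chi^2=\sum\nu_br_b^2$, so

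$$
\Delta:=e^{L_1}-\sum_b\nu_be^{-L_b}=\frac{r_0^2s_2^2}{s_1^2}+\frac{(1-r_0^2)r_1^2s_2^2}{s_1^2(1-r_1^2r_2^2)}+\frac{\chi^2}{1-r_1^2r_2^2}\ge0. \tag{3.16}
$$

For the minimizing array, $\eta\cdot Y(x_1',x_2)=0$ and $\eta\cdot Y(x_1',x_2')=R'\chi$. Thus $\chi^2\le s_2^2Q/R'^2$. Also $1-r_0^2\le s_1^2e^{L_1}$, and so $s_2^2e^{L_2}\le s_1^2(1+e^{L_1})$. It follows that

$$
\Delta\le(1+e^{L_1})(1+e^{L_1}+Q/R'^2)\,e^{-L_2}. \tag{3.17}
$$

*Step 2: a projection inequality.* For real numbers $u_j$, set

$$
h_i=u_i\frac{x_i-r_ix_i'}{s_i^2},\qquad h_0=\sum_bu_b(\eta\cdot e_b)\frac{e_b-r_be_b'}{s_b^2},
$$

and consider the array

$$
\begin{aligned}V={}&h_0\otimes(x_1\otimes x_2-r_1r_2\,x_1'\otimes x_2')+(\eta\otimes h_1\otimes x_2-r_0r_2\,\eta'\otimes h_1\otimes x_2')\\&+(\eta\otimes x_1\otimes h_2-r_0r_1\,\eta'\otimes x_1'\otimes h_2).\end{aligned}
$$

Since $h_i\perp x_i'$ and $h_0\perp e_b'$, it is orthogonal to $Y(x')\otimes x_1'\otimes x_2'$. Put $t=u_1+u_2$. The constraints give $\langle Y,V\rangle=\sum\nu_ba_bu_b$, and

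$$
\langle V,V\rangle=\sum_b\nu_bu_b^2e^{L_b}+\sum_iu_i^2e^{L_i}+2u_1u_2+2t\sum_b\nu_bu_b .
$$

Now $Q\ge R'^2+2\langle Y,V\rangle-\langle V,V\rangle$. Optimizing over $u_H,u_E,u_2$ for fixed $t$ yields

$$
Q-R'^2\ge\sum_b\nu_b(a_b-t)^2e^{-L_b}-t^2e^{L_1}+J(t), \tag{3.18}
$$

where

$$
J(t)=\sup_u\{2tu(e^{L_1}-1)-u^2(e^{L_1}+e^{L_2}-2)\}\ge0 .
$$

By (3.16), we may replace $(a_b-t)^2$ and $t^2$ in (3.18) by $|a_b-z|^2$ and $|z|^2$, for any complex $z$ with real part $t$.

From here on, $a_b$ is evaluated at $(\vartheta,R_*)$. Define

$$
\ell_b(z)=\log\frac{\nu_b|a_b-z|^2}{N_b},\qquad\Psi(z)=\sum_bN_b\ell_b(z)-N_1\log\frac{|z|^2}{\bar G^2}-\frac{w^2}4,\qquad\psi(L)=L+e^{-L}-1\ge0 .
$$

Choose $z$ with $|z|=\bar Ge^{-L_1/2}$, and apply (3.18) at $zR/R_*$. Since $\bar G^2+R_*^2=N_H+N_E+w^2/4$, we obtain

$$
\mathcal E\ge N_2L_2+\Psi(z)+\sum_bN_b\,\psi\Big(L_b-\ell_b(z)-2\log\frac R{R_*}\Big)+\tfrac12J(\operatorname{Re}z)-o(m). \tag{3.19}
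$$

The error here is $O(\log p+K\varepsilon)$. Note also that $\log(R/R_*)=o(\varepsilon^{5/4})$.

The two numbers $\nu_b(a_b-\bar G)^2-N_b$ are $O(w^2)$ and sum to $w^2/4$. Hence $\Psi(\bar G)=O(w^4/p)=o(m)$. Near $\bar G$, the function $\Psi$ is the real part of a primitive of $-2q(z)/z$. So (3.9) gives, for bounded $\zeta$,

$$
\Psi(\bar G+w\zeta)=K\operatorname{Re}\big(\tfrac12\zeta-\tfrac23\zeta^3\big)+o(K)|\zeta|+o(m). \tag{3.20}
$$

*Step 3: the case $|L_1|\ge4w/G$.* Since $\Psi$ is subharmonic away from zero, $F(L)=\max\{\Psi(z):|z|=\bar Ge^{-L/2}\}$ is convex.

On $|z|=G$, the function $\Psi$ is concave in $\operatorname{Re}z$, with derivative $-2q'(G)>0$ at $z=G$. Its maximum on that circle is therefore $\Psi(G)$, which is negative by (3.20). This circle corresponds to $L\sim w/G$.

Taking $\zeta$ near $-2$ and near $2+2\sqrt{-1}$ in (3.20) gives $F(\pm4w/G)\ge K$. By convexity, $F(L_1)\ge cK(1+|L_1|)$.

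At a maximizing $z$, each $\ell_b(z)$ is at most $C(1+|L_1|)$. Since $\Psi(z)\ge0$, the same bound holds for $|\ell_b(z)|$. The claim follows from (3.19), using $\psi(L)\ge|L|-1$ and $L_2\ge-L_1$.

*Step 4: the case $|L_1|<4w/G$.* Take $z=\bar G+w\zeta$ on the required circle. Choose $\zeta<0$ if $L_1>0$, and $\operatorname{Re}\zeta=\operatorname{Im}\zeta\ge0$ otherwise. Then $\zeta$ is bounded, $\ell_b(z)=O(\varepsilon)$ and $\Psi(z)\ge-CK$.

If $\max_b|L_b-\ell_b(z)|\ge\varepsilon^{5/4}$, the sum in (3.19) is at least $cp\varepsilon^{5/2}(1+\sum|L_b|)$. Since $p\varepsilon^{5/2}\gg K$, we are done. So assume $L_b=\ell_b(z)+o(\varepsilon)$.

We claim that $L_2\ge c_\delta$. Otherwise all $L_j\to0$ along a subsequence. The bounds $e^{L_1}\ge s_2^2/s_1^2$ and $e^{L_2}\ge s_1^2/s_2^2$ then give $s_1/s_2\to1$, and (3.16) gives $r_0\to0$. The definitions of the $L_j$ now force $|r|\to0$, a contradiction.

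If $L_1\le0$, then (3.20) gives $\Psi(z)\ge-o(m)$, and the lemma follows. If $L_1>0$, then $J(z)\ge cw^2\zeta^2e^{-L_2}$, and

$$
\mathcal E\ge N_2L_2+K\big(\tfrac12\zeta-\tfrac23\zeta^3\big)+cw^2\zeta^2e^{-L_2}-o(K)|\zeta|-o(m). \tag{3.21}
$$

Let $c_1$ be a small constant. Suppose first that $\varepsilon e^{L_2}\le c_1$. Completing the square gives $\mathcal E\ge N_2L_2-CK\varepsilon e^{L_2}-o(m)$. The function $e^L/L$ on $[c_\delta,\log(c_1/\varepsilon)]$ is largest at an endpoint, and $K\sim6m\log(1/\varepsilon)$. Hence $\mathcal E\ge N_2L_2/2$.

Suppose instead that $\varepsilon e^{L_2}>c_1$. Then $N_2L_2\ge K/6-o(K)$, and (3.21) gives

$$
\mathcal E\ge\tfrac K6(1+2\zeta)^2(1-\zeta)+cw^2\zeta^2e^{-L_2}-o(K). \tag{3.22}
$$

If $\zeta\ge-1/4$, this is at least $cK$. If $Q\ge10R_*^2$, then $\mathcal E\ge cp$ directly from its definition. In the remaining case,

$$
\Delta=L_1+\sum_b\nu_bL_b+O(\varepsilon^2)=-2\zeta\varepsilon+o(\varepsilon)\ge\varepsilon/3 .
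$$

So (3.17) gives $e^{-L_2}\ge c\varepsilon$, and the second term in (3.22) is at least $cK$.

Thus $\mathcal E\ge cK$ in each case. Combining this with $\mathcal E\ge N_2L_2-CK$ completes the proof. ∎

**Lemma 7.** *For every fixed interval $I$ bounded below,*

$$
\limsup\mathbb E\big[\mathcal N(I)(\mathcal N(I)-1)\big]\le\lambda(I)^2 .
$$

*For each $\delta>0$, the expected number of these pairs with $|r|\ge\delta$ tends to zero.*

*Proof. Step 1: degenerate pairs.* Near a regular maximum, the third derivatives of $\vartheta$ are bounded. At the maximum, the Hessian is at most $-c\varepsilon^2$. So any other critical point has $\max(s_1,s_2)\ge1/p$.

A generalized Rayleigh quotient has at most one nondegenerate local maximum, up to sign. Hence $s_1s_2>0$ for two distinct regular maxima. Under (2.4), the $p\times m$ matrix $\eta\cdot Y$ almost surely has kernel spanned by $x_2$. So (2.1) also excludes $r_0=\pm1$.

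*Step 2: the pair density.* Split each of $\mathbb R^{n_2},\mathbb R^{n_1},\mathbb R^p,\mathbb R^m$ into a plane containing its two distinguished unit vectors and a complement of dimension $N_j-1$.

The conditions on $Y(x)$, $Y(x')$ and the two gradients that involve a complement form independent Gaussian pairs. Their correlations are $r_1r_2$, $r_0r_2$ or $r_0r_1$. Twelve conditions remain, involving only the planes. Let $\mathcal C$ be their covariance matrix.

We have $\det\mathcal C\ge c\{s_1s_2(1-r_0^2)\}^C$. To see this, let $\hat x_i\perp x_i$ and $\hat x_i'\perp x_i'$ be unit vectors in the planes. The array $h\otimes\hat x_1\otimes\hat x_2$ changes the value at $x'$ by $s_1s_2h$ and changes no condition at $x$. With $h=\eta'-r_0\eta$, the arrays $h\otimes\hat x_1'\otimes\hat x_2$ and $h\otimes\hat x_1\otimes\hat x_2'$ each change only one gradient condition at $x'$. Exchanging the points, we can prescribe all twelve values with an array whose norm is polynomial in $1/\{s_1s_2(1-r_0^2)\}$.

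The Kac–Rice formula therefore applies to pairs. The density of $(\vartheta,R,\vartheta',R')$ is $ff'$ times the mean of

$$
(1-r_1^2r_2^2)^{-\frac{N_H+N_E-2}2}(1-r_0^2r_2^2)^{-\frac{N_1-1}2}(1-r_0^2r_1^2)^{-\frac{N_2-1}2}\,\frac{e^{(R^2+R'^2-Q)/2}}{\sqrt{\det\mathcal C}}\;\mathcal D. \tag{3.23}
$$

In this mean, the angles $\arccos r_j$ are independent, with densities proportional to $s_j^{N_j-1}$. The factor $\mathcal D$ is the conditional expectation of $\det_+H\det_+H'$ on the event that both maxima are regular.

*Step 3: distant overlaps.* In these coordinates, $\mathcal H$ has four *special* indices, one from each plane. Deleting them leaves a matrix $\mathcal H_0$ with every $N_j$ lowered by one. The pair $(\mathcal H_0,\mathcal H_0')$ is independent of the conditions and of the special entries. Its corresponding entries have correlations $r_0$, $r_1$ or $r_2$.

Given $\mathcal H_0$, the determinant of $H$ is a polynomial of degree at most eight in the special entries. These entries are bounded by $\|Y\|\le C\sqrt p$. Expanding in Hermite polynomials gives

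$$
|\det H|\le p^CF(\mathcal H_0), \tag{3.24}
$$

where $F^2$ is the mean of $(\det H)^2$ over standard Gaussian special entries. Lemma 3 gives $\|F\|_2\le p^C\mu$. Hence $\mathcal D\le p^C\mu\mu'$.

Since $\max(s_1,s_2)\ge1/p$, we have $\prod s_j^{-1}\le p^C\exp\sum|L_j|$. So (3.23), multiplied by the density of the angles, is at most

$$
p^C\mu\mu'\exp\Big(-\frac{\mathcal E}2+C\sum_j|L_j|\Big).
$$

By Lemma 6 and $m\gg\log p$, the region $|r|\ge\delta$ contributes $o(\mu\mu')$.

*Step 4: small overlaps.* Let $|r|<\delta$, with $\delta$ small, and put $\bar r^2=r_1^2+r_H^2+r_E^2$. Then $|r_0|\le\bar r$ and $\mathcal C=I+O(|r|)$. Testing the minimizing array against $Y(x)\otimes x_1\otimes x_2+Y(x')\otimes x_1'\otimes x_2'$ gives

$$
Q\ge R^2+R'^2-2r_1r_2\,Y(x)\cdot Y(x').
$$

So (3.23) is at most $(1+C|r|)\exp(Cp|r|\bar r^2)\,\mathcal D$.

The variable $p\bar r^2$ has a bounded exponential moment, and $|r|\to0$ in probability. In particular, the region $\bar r^2>p^{-1/2}$ is negligible. It remains to show that on $\bar r^2\le p^{-1/2}$,

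$$
\mathcal D\le(1+C|r|+o(1))\,\mu\mu'. \tag{3.25}
$$

The special entries attached to different indices of $\mathcal H_0$ are conditionally independent and centered. At each such index, their covariance is $I-hh^T$. Here $h$ is, up to a bounded factor, their covariance with the corresponding condition at $x'$. Its coordinates are $O(|r|)$, and the coordinate for the special index of type 2 is $O(|r_0|+|r_1|)=O(\bar r)$.

Entries joining two special indices have conditional variance at most one and mean $O(|r|\sqrt p)$. Those involving type 2 have mean $O(\bar r\sqrt p)$. Indeed, the means are smooth in $r$, and at $\bar r=0$ the conditional mean of the array is the test array just used.

Apply Lemma 4 and (3.13) to $\mathcal H_0$. Outside an event of probability $O(p^{-k})$, the $4\times4$ Schur complement of $\mathcal H_0$ is

$$
\operatorname{diag}(a_H-G,\ a_E-G,\ G+w,\ w)
$$

plus errors of the following sizes:

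* $O(|r|\sqrt p)+o(w)$ in the leading $3\times3$ block;
* $O(\bar r\sqrt p)+o(w)$ elsewhere off the diagonal;
* $O(\bar r^2\sqrt p)+o(w)$ in the last diagonal entry.

Since $\bar r^2=o(\varepsilon)$, these errors change its determinant by a factor $1+O(|r|)+o(1)$. The same computation without conditioning gives a factor $1+o(1)$. Consequently, outside the exceptional event,

$$
|\det H|/\mu\le(1+C|r|+o(1))\,|P|,\qquad P=\det\mathcal H_0/\mathbb E\det\mathcal H_0,
$$

and likewise at $x'$.

The exceptional events contribute $o(\mu\mu')$. For those determined by $\mathcal H_0$, this follows from (3.24) and Nelson's inequality, since an event $E$ satisfies $\|F\mathbf 1_E\|_{3/2}\le\|F\|_2\mathbb P(E)^{1/6}$. The others have conditional probability $O(p^{-k})$ given $(\mathcal H_0,\mathcal H_0')$. The same argument gives $\mathbb E|PP'|=\mathbb EPP'+o(1)$.

Let $P_l$ be the component of $P$ of Hermite degree $l$. Then $P_0=1$, and Lemma 3(b) says that $\sum2^{-l}\|P_l\|_2^2\le C$. Hence

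$$
\mathbb EPP'\le\sum_l|r|^l\|P_l\|_2\|P_l'\|_2\le1+C|r| .
$$

This proves (3.25). Integrating against $ff'$ and using Lemma 5 finishes the proof. ∎

The last step is an approximate form of the identity by which Mecke (1967) characterized the Poisson process. We lower one local maximum and check that the higher ones hardly move.

**Proof of Theorem 1.** Let $y_{\max}$ be the level of the global maximum. Fix $\alpha\in\mathbb R$, $h\in(0,1)$ and $t>0$, and put $I=(\alpha-h,\alpha]$. We first show that

$$
\mathbb E\big[\mathcal N(I);\,y_{\max}\le\alpha\big]=e^{-t}\,\mathbb E\big[\mathcal N(I-t);\,y_{\max}\le\alpha\big]+o(1). \tag{3.26}
$$

Put $\omega=t/(wR_*)$. We couple $Y=Y_{\vartheta,R}$ with a copy $\tilde Y$ of $Y_{\vartheta-\omega,R}$ by using the same $\xi_i$ and $Y^\circ$ in (2.4). The matrix $Z$ is unchanged. The vector $\eta$ rotates, so $W$ becomes $W\cos\omega+W'\sin\omega$, where $W'$ is an independent copy of $W$.

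We compare the determinants in two stages. First change only the $a_b$. The function $\log\det H$ is concave in $(1/a_H,1/a_E)$, with partial derivatives $N_ba_b-a_b^2\tau_b$. By Lemma 4, their values at the two ends agree with a common deterministic value up to $o(pw)$. The increments of $1/a_b$ are $O(1/(pw))$. So $\log\det H$ changes by a deterministic amount plus $o(1)$.

Then rotate $W$. This changes $H$ by a matrix $E$ with $\|E\|=O(\omega\sqrt p)=O(1/w)$. Lemma 4 gives $\|H^{-1}E\|_{HS}^2=O(1/K)$ and $\operatorname{tr}H^{-1}=O(\sqrt p)$. By the independence of $W'$,

$$
\operatorname{tr}H^{-1}E=O(\omega^2p)+O\big(\omega\sqrt{\varepsilon^{-1}\log p}\big)=o(1).
$$

So this stage changes $\log\det H$ by $o(1)$.

These estimates hold outside an event of probability $O(p^{-k})$. By Lemma 3(a), the normalized weights $\det_+H/\mu$ for $Y$ and $\tilde Y$ therefore differ by $o(1)$ in $L^1$. By (3.14), the two measures in (2.2) that represent the sides of (3.26) differ by $o(1)$ in total variation.

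By (2.4), if $\|Y\|\le C\sqrt p$, then at any point $x'$

$$
|\tilde Y(x')-Y(x')|\le C\omega\sqrt p\,(|r_1|+|r_2|).
$$

So at a regular maximum of either array with $|r_1|,|r_2|\le\delta$, the level changes by at most $C_2t\delta$.

Let $\mathcal B$ be the event that at least one of the following occurs:

* there is an irregular local maximum above level $\alpha-t-1$;
* two regular maxima above that level have $|r|\ge\delta$;
* $|y_{\max}-\alpha|\le C_2t\delta$.

Suppose neither $Y$ nor $\tilde Y$ lies in $\mathcal B$. If one of them has $y_{\max}>\alpha$, its maximizer differs from $x$. That point then has level above $\alpha$ in the other array too. So the two arrays agree about whether $y_{\max}\le\alpha$.

The error in (3.26) is thus at most $\mathbb E[\mathcal N(I)+\mathcal N(I-t);\mathcal B]+o(1)$. Lemmas 5 and 7 bound the second moments of these counts and give $\mathbb P(\mathcal B)\le C\delta+o(1)$. Letting $\delta\to0$ proves (3.26).

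The same lemmas show that $e^{-t}\mathcal N(I-t)$ has mean $\lambda(I)+o(1)$ and variance at most $e^{-t}\lambda(I)+o(1)$. Let $F_p$ be the distribution function of $y_{\max}$. Letting $t\to\infty$ after $p\to\infty$ in (3.26) gives

$$
\mathbb E\big[\mathcal N(I);\,y_{\max}\le\alpha\big]=\lambda(I)F_p(\alpha)+o(1).
$$

The left side differs from $\mathbb P(y_{\max}\in I)$ by at most $\mathbb E[\mathcal N(I)(\mathcal N(I)-1)]+o(1)$. Hence

$$
F_p(\alpha-h)=(1-\lambda(I))F_p(\alpha)+O(\lambda(I)^2)+o(1).
$$

Iterate this over a partition of a fixed interval $[y,y']$, and let the mesh tend to zero. The result is

$$
F_p(y)=F_p(y')\exp(-e^{-y}+e^{-y'})+o(1).
$$

Lemma 5 gives $1-F_p(y')\le e^{-y'}+o(1)$. Letting $y'\to\infty$, we get $F_p(y)\to\exp(-e^{-y})$. Finally, $4\pi K\sim8\pi m\log(p/m)$ by Lemma 1. ∎

**Proof of Corollary 1.** Write $\kappa=\kappa(G)$. We have $R_*\sim\sqrt n\cos\gamma_1$, and (3.4) gives

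$$
\sqrt n\,\kappa\sim\frac1{\sin\gamma_1}+\frac{\cos^3\vartheta_0}{\sin\gamma_2}-\frac{\sin^3\vartheta_0}{\cos\gamma_2}=\frac{\cos^2\gamma_1\sin2\vartheta_0}{\sin\gamma_1\sin2\gamma_2}.
$$

Thus $\sigma_p\sim2\kappa^{1/3}/(R_*\sin2\vartheta_0)$. Since $\bar G^2=p+w^2/4+o(w^2)$, expanding (3.6) gives

$$
\vartheta_*-\vartheta_0\sim\frac{w^2\cot\gamma_1\sin2\vartheta_0}{8n\sin2\gamma_2}\sim\frac K{8wR_*}.
$$

By Theorem 1, $\arcsin\sqrt\Theta-\vartheta_*=O_P(\log K/(wR_*))$, which is of smaller order. The derivative of $\operatorname{logit}\sin^2\vartheta$ is $4/\sin2\vartheta$. Therefore $(\operatorname{logit}\Theta-\mu_p)/\sigma_p=(1+o_P(1))(K/8)^{2/3}$. ∎

### 3.1 Approximate $\alpha$ level test

For $0<\alpha<1$, put

$$
c_\alpha=\sin^2\left(\vartheta_*-\frac{\log\{-\log(1-\alpha)\}+\frac12\log\{8\pi m\log(p/m)\}}{wR_*}\right).
$$

Under (3.1), Theorem 1 gives $\mathbb P(\Theta>c_\alpha)\to\alpha$. Because $\Theta$ is pivotal, the convergence is uniform in $\Sigma$ and $\Omega$. Any feasible pair $(u,v)$ gives a lower bound for $\Theta$, so incomplete numerical maximization can only make the test conservative.

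## 4. Applications

### 4.1 Equality of Covariance Matrices

Take two independent samples of Gaussian $p\times m$ matrices, of sizes $n_1+1$ and $n_2+1$, each with a separable covariance. Let $A$ and $B$ be the centered sums of squares and products of the vectorized observations. Under (3.1), rejecting when $\Theta>c_\alpha$ tests equality of the two covariances at asymptotic level $\alpha$. The test is directed at alternatives in which some bilinear combination of the entries has larger variance in the second population.

### 4.2 MANOVA

Suppose that $k$ groups each contain $l$ independent Gaussian $p\times m$ observations, with means $M_1,\dots,M_k$ and common covariance $\Sigma\otimes\Omega$. Let $A$ and $B$ be the within-group and between-group matrices, so that $n_1=k(l-1)$ and $n_2=k-1$. Under (3.1), the same rule tests $M_1=\dots=M_k$ at asymptotic level $\alpha$.

Now apply the theorem to the observations centered at their true means. With probability tending to $1-\alpha$, the sample means $\bar X_s$ satisfy

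$$
\Big|\sum_{s=1}^kd_s\,u^T(\bar X_s-M_s)v\Big|^2\le\frac{c_\alpha}{1-c_\alpha}\,\frac{|d|^2}l\,(u\otimes v)^TA(u\otimes v)
$$

simultaneously for all $u$, all $v$ and all $d$ with $\sum d_s=0$. The contrast of groups and the combinations of variables and faces may therefore all be chosen after seeing the data.

## 5. Discussion

For a single face, the greatest root has a Tracy–Widom limit. Under (3.1), searching over all combinations of $m$ faces moves it about $(\frac m4\log\frac pm)^{2/3}$ Tracy–Widom units to the right and makes its fluctuations Gumbel. The independence behind this limit is not assumed. It arises because the highest local maxima are nearly orthogonal.

The theorem requires Gaussian data, a separable covariance and $\log p\ll m\ll p$. We have not treated bounded $m\ge2$, or $m$ of order $\log p$ or $p$. We also give no rate of convergence and report no simulations. Some of the errors in the proof decay only logarithmically in $p/m$, so the accuracy of $c_\alpha$ in moderate dimensions remains to be assessed.
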